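# Optimal Scaling Laws for Multi-Operator Learning: Shallow Architectures and Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple operator map sends a parametric function $\alpha$ and an input function $u$ to an output function $G[\alpha][u]$. For Lipschitz maps, Weihs, Sun, Zhang and Schaeffer showed that a deep MNO network with $N_\#$ parameters achieves the error $(\log\log N_\#/\log\log\log N_\#)^{-1/d_W}$. Weihs and Schaeffer improved this to $(\log N_\#/\log\log N_\#)^{-1/\max\{d_W,d_U\}}$. We determine the optimal rate for maps with any order of smoothness $s>0$, measured in any $L^r$ norm. It is $(\log N_\#)^{-\min\{\theta_W,\theta_U\}}$ with explicit exponents, up to a power of $\log\log N_\#$ on one critical line. The shallow MONet architecture attains it. For Lipschitz maps $\theta=1/d$. In general $\theta$ has three regimes: it equals $s/d$ for $r\ge2$, but $s/d+s/2$ for $r=1$ and $s\ge 2$. We also show that the harder of the two inputs determines the number of parameters, while the easier one determines the number of product terms.

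## 1 Introduction

An operator network is a surrogate for one map between function spaces, such as the solution map of a differential equation. If the coefficients of the equation vary too, the target becomes a family
$$G:\ \alpha\in W\ \longmapsto\ \big(G[\alpha]:U\to V\big),$$
where $W,U,V$ are sets of functions of $d_W,d_U,d_V$ variables. Weihs, Sun, Zhang and Schaeffer [1] proposed two architectures for this problem. Both are sums of products of a network in $\alpha$, a network in $u$ and a network in the evaluation point $x$. The factors are shallow in MONet and may be deep in MNO.

The main quantitative theorem of [1] bounds the size of an MNO that approximates a Lipschitz map. The bound was reduced substantially in [2], but it does not meet the lower bound proved there. Both constructions use subnetworks whose depth grows as the error decreases, and neither gives a rate for MONet. We consider three questions.

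**Q.1** What is the optimal rate, and is depth needed to attain it?

**Q.2** How does the rate depend on the smoothness of $G$ and on the norm in which smoothness is measured?

**Q.3** How large must each subnetwork be, and how many products are needed?

### 1.1 Key Contributions

1. We prove **scaling laws for every order of smoothness** (Theorem 3.2). The map may have different orders $s_W,s_U>0$ and different Lebesgue exponents $r_W,r_U\in[1,\infty]$ in its two arguments. The setting of [1, 2] is $s_W=s_U=1$.

2. We prove **matching lower bounds** for ReLU networks with any depth, any weights and any linear encoders (Theorem 3.3). The exponent is determined in all cases. A logarithmic gap remains only on one critical line.

3. We find **two transitions in the exponent**. In [1, 2], the index $r$ affects only constants. We show that it changes the rate exactly when $r<\min\{s,2\}$, and that the formula changes again at $r=d/(d-1)$.

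4. We show that **one hidden layer suffices**. The upper bound holds for MONet with ReLU and with any smooth non-polynomial activation.

| | Regularity | Subnetworks | Error with $N_\#$ parameters | Matching lower bound |
|---|---|---|---|---|
| [1] | Lipschitz | deep | $\big(\frac{\log\log N_\#}{\log\log\log N_\#}\big)^{-1/d_W}$ | no |
| [2] | Lipschitz | deep | $\big(\frac{\log N_\#}{\log\log N_\#}\big)^{-1/\max\{d_W,d_U\}}$ | no |
| This paper | Lipschitz | shallow | $(\log N_\#)^{-1/\max\{d_W,d_U\}}$ | yes |
| This paper | any order, non-critical | shallow | $(\log N_\#)^{-\min\{\theta_W,\theta_U\}}$ | yes |

*Table 1: Scaling laws for multiple operator learning.*

### 1.2 Additional Contributions

Away from the critical line, our results also answer Q.3.

1. The logarithms of the **optimal subnetwork sizes** are of order $\varepsilon^{-1/\theta_W}$ for $\alpha$ and $\varepsilon^{-1/\theta_U}$ for $u$. Both orders are attained at once, and neither can be reduced by enlarging the other subnetworks.

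2. The logarithm of the **optimal number of products** has the smaller of these two orders. For Lipschitz maps this is $\varepsilon^{-\min\{d_W,d_U\}}$.

### 1.3 Related works

**Multi-operator learning.** MONet and MNO extend the operator network of Chen and Chen [3], and the analysis in [1] builds on the DeepONet estimates of [4]. The closest work to ours is [2], whose bounds we recall in Section 2.2.

**Rates for functionals and operators.** Mhaskar and Hahm [5] approximated continuous functionals by shallow networks at rates that are powers of $\log N/\log\log N$, and bounded nonlinear widths from below. Logarithmic rates for deep ReLU networks appear in [6], including for Fréchet differentiable functionals. Lanthaler and Stuart [7] proved exponential lower bounds on the size of networks for $C^s$ operators. Lower bounds for data and bit complexity are given in [8, 9]. To our knowledge, the dependence of the optimal exponent on $r$ has not been identified before.

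**Origins of the techniques.** Our count of grid functions is that of Kolmogorov and Tikhomirov [10]. We pass to shallow networks by the sampling method of Maurey and Barron [11], in a uniform version as in [12]. The gain for $r<2$ is related to that of randomized quadrature [13]. We obtain it with a Lindeberg-type telescoping sum and a correction of higher moments. Related bias corrections for smooth functionals are studied in [14, 15].

The lower bound uses VC dimension in the manner of [16], and a restricted isometry estimate of the kind used in [17]. Its main obstacle is classical: $L^r$ has no bump functions of smoothness greater than $r$ when $r<2$ (see [18]).

Section 2 recalls the architectures and the known bounds. Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open.

## 2 Background

### 2.1 Multiple operator networks

A *shallow network* with activation $\sigma$ is a finite sum $y\mapsto\sum_i c_i\sigma(w_i\cdot y+\zeta_i)$. We write $\boldsymbol\alpha$ and $\mathbf u$ for the vectors of values of $\alpha$ and $u$ at finitely many sensors.

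**Definition 2.1 (MONet and MNO [1]).** A MONet is a map
$$\sum_{k}\sum_{i}\tau_k(x)\,b_{ki}(\mathbf u)\,L_{ki}(\boldsymbol\alpha),$$
where $\tau_k$ and $b_{ki}$ are single neurons and the $L_{ki}$ are shallow networks. An MNO is a map
$$\sum_{p}\sum_{k}l_p(\boldsymbol\alpha)\,b_{pk}(\mathbf u)\,\tau_{pk}(x),$$
whose factors are feedforward ReLU networks of any depth. Its *number of terms* is the number of pairs $(p,k)$. For both architectures, $N_\#$ is the total number of nonzero parameters.

As in [1], we carry out the construction in the separable form
$$\mathcal N[\alpha][u](x)=\sum_{p=1}^P\sum_{k=1}^H\sum_{\ell=1}^N c_{pk\ell}\,l_p(\boldsymbol\alpha)\,b_k(\mathbf u)\,\tau_\ell(x).\tag{2.1}$$

### 2.2 Scaling laws for multiple operator learning

Suppose that $G$ is defined on the $L^\infty$ balls of radii $\beta_W$ and $\beta_U$, takes values in $V$, and is Lipschitz in each argument for some $L^r$ norm. Theorem 3.16 of [1] constructs a network (2.1) with the rate in the first row of Table 1. The bounds of [2] on the worst-case size needed for error $\varepsilon$ are
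$$\exp\big(c\,\varepsilon^{-1/\eta}\big)\lesssim N_\#\lesssim\exp\big(C\log(\varepsilon^{-1})\,\varepsilon^{-\max\{d_W,d_U\}}\big),$$
where $\eta$ depends on the classes involved.

Our proofs use neither result. Besides textbook inequalities, they use the following theorem.

**Theorem 2.2 (VC dimension [19]).** Fix a feedforward ReLU architecture, with skip connections allowed, that has $A$ real parameters and $D$ units. The signs of the functions it computes form a class of VC dimension at most $CAD$, where $C$ is an absolute constant.

## 3 Main results

### 3.1 Notation, Assumptions and Setting

The conjugate of $r\in[1,\infty]$ is $r'$. The spaces $X_W$ and $X_U$ consist of the bounded Borel functions on the domains $\Omega_W$ and $\Omega_U$. We write $\|\cdot\|_r$ for the $L^r$ norm under normalized Lebesgue measure and $\|\cdot\|_\infty$ for the supremum norm. The error $\|G-\mathcal N\|$ is the supremum of $|G-\mathcal N|$ over $W\times U\times\Omega_V$. Positive constants $C,c,\varepsilon_0$ depend only on the data in the assumptions and may change between lines.

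#### 3.1.1 Assumptions

**A.1** There is $C_\sigma$ such that, for every $\eta\in(0,1)$, every 1-Lipschitz function $[-1,1]\to[-1,1]$ is uniformly within $\eta$ of a shallow network with at most $C_\sigma\eta^{-C_\sigma}$ neurons.

This is a quantitative Tauber–Wiener property. ReLU satisfies it by piecewise linear interpolation. So does every $\sigma$ that is $C^\infty$ and non-polynomial on some open interval [20, Theorem 6.8].

**S.1** For $Y\in\{W,U,V\}$, the set $Y$ consists of all $L_Y$-Lipschitz functions on $\Omega_Y=[-\gamma_Y,\gamma_Y]^{d_Y}$ that are bounded by $\beta_Y$. All these constants are positive.

Fix $s_W,s_U,L_G>0$ and $r_W,r_U\in[1,\infty]$. Let $\mathcal H$ be the class of maps $G$ satisfying the next two conditions.

**O.1** $G[\alpha][u]\in V$ for all $(\alpha,u)\in X_W\times X_U$.

**O.2** For every $(\alpha,u,x)\in X_W\times X_U\times\Omega_V$ there is a polynomial $T_{\alpha,u,x}(a,v)$, of degree less than $s_W$ in $a$ and less than $s_U$ in $v$, such that for all $(a,v)\in X_W\times X_U$,
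$$\big|G[\alpha+a][u+v](x)-T_{\alpha,u,x}(a,v)\big|\le L_G\big(\|a\|_{r_W}^{s_W}+\|v\|_{r_U}^{s_U}\big).$$

Here a polynomial on a vector space is a function whose restriction to each finite-dimensional subspace is a polynomial.

**Remark 3.1 (Relation with the usual classes).** For $s_W=s_U=1$, the polynomial is constant and O.2 is the Lipschitz condition of [1, 2]. The maps in those papers are defined on $L^\infty$ balls. We extend them by clipping the inputs to $[-\beta_W,\beta_W]$ and $[-\beta_U,\beta_U]$, which is 1-Lipschitz in every $L^r$. Thus the two Lipschitz settings agree up to the value of $L_G$.

For $s_W=s_U=s$, Taylor's formula gives O.2 whenever the Fréchet derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s-\lceil s\rceil+1$, uniformly in $x$.

#### 3.1.2 The scaling exponent

Given $(s,r,d)$, let $\kappa=\min\{2,\max\{1,s\}\}$ and define
$$\theta=s\vartheta,\qquad
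\vartheta=\begin{cases}
\dfrac1d & \text{if } r\ge\kappa\quad\text{(regime I)},\\[2mm]
\dfrac1d+\dfrac1r-\dfrac1\kappa & \text{if } r<\kappa,\ d\le r'\quad\text{(regime II)},\\[2mm]
\dfrac{r'}{\kappa' d} & \text{if } r<\kappa,\ d>r'\quad\text{(regime III)}.
\end{cases}\tag{3.1}$$
In regimes II and III we have $s>1$ and $\vartheta>1/d$. We call the triple *critical* if $r<\kappa$ and $d=r'$. In that case $\vartheta=1/\kappa'$. Set
$$n(\varepsilon)=\begin{cases}\varepsilon^{-1/\theta}\,(\log\varepsilon^{-1})^{\kappa'}&\text{if the triple is critical},\\ \varepsilon^{-1/\theta}&\text{otherwise}.\end{cases}$$
The subscripts $W$ and $U$ refer to the triples $(s_W,r_W,d_W)$ and $(s_U,r_U,d_U)$.

### 3.2 Main results

#### 3.2.1 Scaling Laws

**Theorem 3.2 (Scaling laws with shallow subnetworks).** Assume A.1 and S.1, and let $0<\varepsilon\le\varepsilon_0$. There are grids of at most $\varepsilon^{-C}$ sensors in $\Omega_W$ and $\Omega_U$ with the following property. For every $G\in\mathcal H$ there is a network (2.1) with shallow subnetworks such that $\|G-\mathcal N\|\le\varepsilon$ and:

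- the networks $l_1,\dots,l_P$ have at most $\exp(Cn_W(\varepsilon))$ parameters in total;
- the networks $b_1,\dots,b_H$ have at most $\exp(Cn_U(\varepsilon))$ parameters in total;
- $N\le C\varepsilon^{-d_V}$, and $\tau_1,\dots,\tau_N$ have at most $\varepsilon^{-C}$ parameters in total.

If $s_W,s_U\le1$, the subnetworks can be chosen independently of $G$, with coefficients $c_{pk\ell}=G[\alpha_p][u_k](x_\ell)$ at fixed nodes.

The last statement retains the sampling formula of [1, Theorem 3.16]. The proof is in Section 4.1.

#### 3.2.2 Optimality

**Theorem 3.3 (Lower bounds).** Assume S.1 and let $0<\varepsilon\le\varepsilon_0$.

1. There is $G\in\mathcal H$ with the following property. Suppose that $\|G-\mathcal N\|\le\varepsilon$. Suppose also that for each $(\alpha,x)$, the map $u\mapsto\mathcal N[\alpha][u](x)$ is a ReLU network with at most $D$ neurons, applied to finitely many linear functionals of $u$. Then
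$$D\ge\exp\big(c\,\varepsilon^{-1/\theta_U}\big).$$
The same holds with the roles of $U$ and $W$ exchanged.

2. There is $G\in\mathcal H$ such that every approximation $\sum_{i=1}^R f_i(\alpha)g_i(u,x)$ with error at most $\varepsilon$, for arbitrary functions $f_i,g_i$, satisfies
$$R\ge\exp\big(c\,\varepsilon^{-1/\max\{\theta_W,\theta_U\}}\big).$$

The proof is in Section 4.2. To combine the two theorems, let
$$\mathcal E(N_\#)=\sup_{G\in\mathcal H}\inf_{\mathcal N}\|G-\mathcal N\|,$$
where the infimum is taken either over ReLU MONets or over MNOs with at most $N_\#$ parameters. Let $R(\varepsilon)$ be the least number of terms with which MNOs approximate every $G\in\mathcal H$ to error $\varepsilon$.

**Corollary 3.4 (Optimal rates).** Assume S.1, and suppose that neither triple is critical. Then, for both choices of architecture in $\mathcal E$,
$$\mathcal E(N_\#)\asymp(\log N_\#)^{-\min\{\theta_W,\theta_U\}},\qquad \log R(\varepsilon)\asymp\varepsilon^{-1/\max\{\theta_W,\theta_U\}}$$
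as $N_\#\to\infty$ and $\varepsilon\to0$. A single MNO attains both orders. In particular, for the Lipschitz class of [1],
$$\mathcal E(N_\#)\asymp(\log N_\#)^{-1/\max\{d_W,d_U\}},\qquad \log R(\varepsilon)\asymp\varepsilon^{-\min\{d_W,d_U\}}.$$
If a triple is critical, the lower bounds are unchanged. The upper bounds then hold with the extra factors $(\log\log N_\#)^{\max\{s_W,s_U\}}$ and $(\log\varepsilon^{-1})^C$, respectively.

**Remark 3.5 (Effect of the norm).** Table 2 compares the two ends of the range of $r$. For $r=1$ and $s>1$, the exponent stays bounded away from zero as $d\to\infty$. For each fixed $r>1$ it decays like $1/d$.

| | $0<s\le1$ | $1\le s\le2$ | $s\ge2$ |
|---|---|---|---|
| $r\ge2$ | $s/d$ | $s/d$ | $s/d$ |
| $r=1$ | $s/d$ | $s/d+s-1$ | $s/d+s/2$ |

*Table 2: The optimal exponent $\theta$.*

## 4 Proofs

When only one input space is involved, we call it $U$ and drop the subscripts from $s,r,d,X$ and related quantities. We put $K=\lceil s\rceil-1$.

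### 4.1 Proof of Theorem 3.2

We split an input into three ranges of scales. The coarse part is rounded to a lattice, which gives $e^{Cn}$ possibilities. The middle part is replaced by $n$ random spikes with corrected moments. The fine part enters through a Taylor polynomial. All the resulting weights are products of hat functions, and we convert these to shallow networks by sampling.

Let $\psi(t)=(1-|t|)_+$. A *hat product* is a function $\Psi(y)=\prod_i\psi(a_i\cdot y+\zeta_i)$, and its *slope* is $\max_i\|a_i\|_{\ell^1}$. We will use the identities
$$\psi\Big(\frac{t\mp1}{2}\Big)=\frac{1\pm t}{2},\qquad \psi(t-1)-\psi(t+1)=t\qquad(|t|\le1).\tag{4.1}$$

The first lemma removes the bias of a random sample at a small cost in total variation.

**Lemma 4.1 (Moment correction).** Let $K\ge1$. There is a finite list of triples $(a_\iota,j_\iota,t_\iota)\in\mathbb R\times\{2,\dots,K\}\times\mathbb R^K$, depending only on $K$ and empty for $K=1$, with the following property. Let $\xi_1,\dots,\xi_K$ be independent copies of a finitely valued random vector with mean $y$, and let $A>0$. Then
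$$\mathcal Q(f)=\mathbb E f(\xi_1)+\sum_\iota a_\iota A^{-j_\iota}\,\mathbb E f\Big(A\sum_{i=1}^K t_{\iota,i}\,\xi_i\Big)\tag{4.2}$$
satisfies $\mathcal Q(\pi)=\pi(y)$ for every polynomial $\pi$ of degree at most $K$.

*Proof.* Let $\pi_j$ be the homogeneous part of $\pi$ of degree $j$. Then
$$\pi(y)-\mathbb E\pi(\xi_1)=\sum_{j=2}^K\big(\pi_j(y)-\mathbb E\pi_j(\xi_1)\big).$$
By independence, $\pi_j(y)$ is the expectation of the symmetric $j$-linear form of $\pi_j$ evaluated at $(\xi_1,\dots,\xi_j)$. The polarization identity therefore gives
$$\pi_j(y)=\frac1{2^jj!}\sum_{\epsilon\in\{\pm1\}^j}\epsilon_1\cdots\epsilon_j\,\mathbb E\,\pi_j\Big(\sum_{i\le j}\epsilon_i\xi_i\Big).$$
Inverting a Vandermonde matrix gives constants $c_{ji}$, depending only on $K$, with $\pi_j(w)=\sum_{i=0}^Kc_{ji}\pi(iw)$ for all $w$. By homogeneity,
$$\pi_j(w)=A^{-j}\sum_{i=0}^Kc_{ji}\,\pi(iAw).$$
Substituting this into the first two displays proves the lemma. ∎

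Call $f:X\to[-\beta_V,\beta_V]$ *admissible* if for each $z\in X$ there is a polynomial $\pi$ of degree at most $K$ with $|f(z+w)-\pi(w)|\le L_G\|w\|_r^s$ for all $w\in X$. A map $G\in\mathcal H$ is admissible in each function argument when the other arguments are fixed.

**Proposition 4.2 (Discretization of one input).** Let $n=2^{dj_0}$ with $j_0$ a large integer. Put $\delta=n^{-\vartheta}\log n$ in the critical case and $\delta=n^{-\vartheta}$ otherwise. There is a partition of $\Omega_U$ into at most $n^C$ cubes, each with one sensor, and a finite family of step functions $z_\nu$, step functions $v_\nu(u)$ and weights $g_\nu(u)$, such that the following hold for all $u\in U$.

(a) $\sum_\nu g_\nu(u)=1$ and $\sum_\nu|g_\nu(u)|\le C$.

(b) Each cell value of $v_\nu(u)$ is affine in $\mathbf u$, with coefficient vector of $\ell^1$ norm at most 2. If $g_\nu(u)\ne0$, then $\|v_\nu(u)\|_\infty\le C\delta$.

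(c) $g_\nu(u)=\lambda_\nu\Psi_\nu(\mathbf u)$, where $\sum_\nu|\lambda_\nu|\le e^{Cn}$ and each $\Psi_\nu$ is a hat product with at most $Cn$ factors and slope at most $n^C$.

(d) Every admissible $f$ satisfies
$$\Big|f(u)-\sum_\nu g_\nu(u)\,f\big(z_\nu+v_\nu(u)\big)\Big|\le C\delta^s.$$

*Proof.* **Step 1: sensors.** Let $\mathcal D_j$ be the partition of $\Omega_U$ into $2^{dj}$ congruent cubes, and let $c_Q$ be the lowest corner of $Q$. Let $I_ju$ equal $u(c_Q)$ on each $Q\in\mathcal D_j$. With $h_j=2\gamma_U\sqrt d\,L_U2^{-j}$,
$$\|u-I_ju\|_\infty\le h_j,\qquad\|I_ju-I_{j-1}u\|_\infty\le h_j.$$
Set $j_1=\lceil d\vartheta j_0\rceil\ge j_0$ and $j_2=\lceil s\rceil j_1$. Then $h_{j_1}\asymp n^{-\vartheta}$. We use the partition $\mathcal D_{j_2}$ and its corners $c_Q$ as sensors. These include the corners of all coarser levels.

Let $\pi$ be the polynomial of an admissible $f$ at $z$. It satisfies $\pi(0)=f(z)$, and it is bounded by $\beta_V+L_G$ on $\{\|w\|_\infty\le1\}$. By equivalence of norms on univariate polynomials of degree at most $K$, we get $|\pi(w)-\pi(0)|\le C\|w\|_\infty$ on that set. Hence
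$$|f(u)-f(I_{j_2}u)|\le Ch_{j_2}^{\min\{s,1\}}\le C\delta^s.\tag{4.3}$$

**Step 2: coarse scales.** Write $h=h_{j_0}$. We view $q\in\mathbb Z^{\mathcal D_{j_0}}$ as a step function and put
$$\psi_q(u)=\prod_{Q\in\mathcal D_{j_0}}\psi\big(u(c_Q)/h-q_Q\big).$$
These functions form a partition of unity. Keep only the $q$ for which $\psi_q$ is not identically zero on $U$. For such $q$ we have $|q_Q|<\beta_U/h+1$, and $|q_Q-q_{Q'}|<3$ whenever $Q$ and $Q'$ share a face. Choosing the entries along a spanning tree of the grid shows that at most $(2\beta_U/h+3)5^n\le e^{Cn}$ indices remain.

Define $w_{j_0}=I_{j_0}u-hq$, and $w_j=I_ju-I_{j-1}u$ for $j>j_0$. Then
$$I_{j_2}u=hq+w+v,\qquad w=\sum_{j_0\le j<j_1}w_j,\qquad v=\sum_{j_1\le j\le j_2}w_j.$$
If $\psi_q(u)\neq0$, then $\|w_j\|_\infty\le h_j$ for all $j\ge j_0$, and so $\|v\|_\infty\le2h_{j_1}$. The sum defining $v$ telescopes, so $v$ satisfies (b).

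In regime I we have $j_1=j_0$ and $w=0$. The proposition then follows from (4.3), with weights $\psi_q$ and nodes $hq$.

**Step 3: sampling the middle scales.** Assume now that $r<\kappa$, so that $K\ge1$ and $j_1>j_0$. Put
$$\rho_j=h_j2^{dj/r'},\qquad \rho=\sum_{j_0\le j<j_1}\rho_j.$$
The $\rho_j$ form a geometric sequence with ratio $2^{d/r'-1}$. Therefore
$$\rho\le C\begin{cases}n^{1/r'-1/d}&\text{if }d<r',\\ \log n&\text{if }d=r',\\ n^{\vartheta(d/r'-1)}=n^{1/\kappa'-\vartheta}&\text{if }d>r'.\end{cases}$$
Since $1/r-1/\kappa=1/\kappa'-1/r'$, all three cases give
$$\rho\,n^{-1/\kappa'}\le C\delta.\tag{4.4}$$

Fix $q$ and $u$ with $\psi_q(u)\ne0$. We define a random step function $\xi$. For $j_0\le j<j_1$, $Q\in\mathcal D_j$ and $\epsilon=\pm1$, let
$$\xi=\epsilon\,\frac\rho n\,2^{dj/r}\mathbf 1_Q\quad\text{with probability}\quad\frac{\rho_j}{\rho\,2^{dj}}\;\psi\Big(\frac{w_j|_Q/h_j-\epsilon}{2}\Big).\tag{4.5}$$
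By (4.1), these probabilities sum to one and $\mathbb E\xi=w/n$. Also $\|\xi\|_r=\rho/n$, and hence $\|w/n\|_r\le\rho/n$. The list of possible values of $\xi$ does not depend on $u$.

**Step 4: telescoping.** Take $\mathcal Q$ from Lemma 4.1 with $A=\sqrt n$. On bounded functions on $X$, define
$$(\mathcal Sf)(z)=\mathcal Q\big(f(z+\cdot)\big),\qquad(\mathcal Tf)(z)=f(z+w/n).$$
Since every $j_\iota\ge2$, the absolute weights in (4.2) sum to at most $1+C/n$. So $\mathcal S$ has norm at most $1+C/n$ for the supremum norm.

Let $f$ be admissible. Subtracting its polynomial at $z$ and using Lemma 4.1, we find
$$|(\mathcal Sf-\mathcal Tf)(z)|\le C(\rho/n)^s\,(1+n^{s/2-1})\le C(\rho/n)^s\,n^{s/\kappa-1}.$$
The operators $\mathcal S$ and $\mathcal T$ commute, so
$$\mathcal S^n-\mathcal T^n=\sum_{i=0}^{n-1}\mathcal S^i\mathcal T^{n-1-i}(\mathcal S-\mathcal T).$$
Using $(1+C/n)^n\le e^C$ and (4.4), we obtain
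$$\big|(\mathcal S^nf)(hq+v)-f(I_{j_2}u)\big|\le C\big(\rho\,n^{-1/\kappa'}\big)^s\le C\delta^s.\tag{4.6}$$

**Step 5: the weights.** Write out all the expectations in $(\mathcal S^nf)(hq+v)$ using (4.5). The result is a finite weighted sum of values $f(z_\nu+v)$, whose nodes $z_\nu$ do not depend on $u$. The weights sum to one, and their absolute values sum to at most $(1+C/n)^n$.

Each weight is a constant times at most $Kn$ of the hat factors in (4.5). The prefactors $\rho_j/(\rho2^{dj})$ sum to 2 over $(j,Q,\epsilon)$. Hence the absolute values of the constants sum to at most $C^n$.

Multiply each weight by $\psi_q(u)$ and let $q$ vary. This defines the $g_\nu$ on all of $U$, and we let $v_\nu$ be the function $v$ belonging to $q$. All slopes are at most $1/h_{j_1}\le n^C$. This proves (a)–(c). Statement (d) follows from (4.3) and (4.6). ∎

The number of indices $\nu$ can be much larger than $e^{Cn}$. The next lemma depends only on $\sum_\nu|\lambda_\nu|$.

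**Lemma 4.3 (From hat products to shallow networks).** Assume A.1 and let $\Xi\ge2$. Let $F_\nu=\lambda_\nu\Psi_\nu$ be finitely many multiples of hat products on $\mathbb R^m$, with $\Gamma=\sum_\nu|\lambda_\nu|>0$. Let $\mathcal C$ be a finite set of coefficient vectors $(c_\nu)$. Suppose that $m$, $\Gamma$, $\log|\mathcal C|$, all $|c_\nu|$, all slopes and all numbers of factors are at most $\Xi$.

Then there are indices $\nu_1,\dots,\nu_H$ and shallow networks $b_1,\dots,b_H$, with at most $\Xi^C$ parameters in total, such that on $[-\Xi,\Xi]^m$ we have $|b_k|\le2$ and
$$\Big|\sum_\nu c_\nu F_\nu-\frac\Gamma H\sum_{k=1}^Hc_{\nu_k}b_k\Big|\le\frac1\Xi\qquad\text{for all }c\in\mathcal C.$$

*Proof.* Let $Z_1,Z_2,\dots$ be independent with density $(1-\cos t)/(\pi t^2)$. Their characteristic function is $\psi$, and $\mathbb P(|Z_i|>\Lambda)\le2/\Lambda$. Thus
$$\prod_i\psi(a_i\cdot y+\zeta_i)=\mathbb E\cos\Big(\sum_iZ_i(a_i\cdot y+\zeta_i)\Big).$$
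Put $\eta=\Xi^{-3}/5$ and $\Lambda=2\Xi/\eta$. Draw $\nu$ with probability $|\lambda_\nu|/\Gamma$. Let $\phi$ be the random cosine belonging to $\Psi_\nu$, multiplied by the sign of $\lambda_\nu$. Replace $\phi$ by zero if any of the variables $Z_i$ that it uses exceeds $\Lambda$ in modulus. This has probability at most $\eta$, so
$$\Big|\sum_\nu c_\nu F_\nu(y)-\Gamma\,\mathbb E[c_\nu\phi(y)]\Big|\le\Xi^2\eta.$$

The function $\phi$ is zero or equals $\pm\cos(\omega\cdot y+\zeta)$ with $\|\omega\|_{\ell^1}\le\Lambda\Xi^2$. Take an $\ell^\infty$ net of the cube with mesh $\eta/(\Lambda\Xi^2)$. The logarithm of its cardinality is at most $\Xi^C$.

The random variables $\Gamma c_\nu\phi(y)$ are bounded by $\Xi^2$. By Hoeffding's inequality and a union bound over the net and $\mathcal C$, there are $H\le\Xi^C$ samples $(\nu_k,\phi_k)$ whose averages are all within $\Xi^2\eta$ of the expectations. On the whole cube, the deviation is then at most $3\Xi^2\eta$.

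Finally, $|\omega\cdot y|\le\Lambda':=\Lambda\Xi^3$ on the cube. Apply A.1 to $t\mapsto\cos(\Lambda't+\zeta)/\Lambda'$ with accuracy $\eta/\Lambda'$. This gives shallow networks $b_k$ with at most $\Xi^C$ parameters and $|b_k-\phi_k|\le\eta$. The total error is at most $5\Xi^2\eta=1/\Xi$. ∎

*Proof of Theorem 3.2.* It suffices to reach the error $C\varepsilon$.

**Step 1: a separable expansion.** Apply Proposition 4.2 to both input spaces, with $n_W\asymp n_W(\varepsilon)$ and $n_U\asymp n_U(\varepsilon)$. Then $\delta_W^{s_W}$ and $\delta_U^{s_U}$ are at most $C\varepsilon$. Each of $n_W$, $n_U$, $\varepsilon^{-1}$ is bounded by a power of any other.

Use (d) first in $\alpha$ and then in $u$, and then use O.2. By (a) and (b),
$$G[\alpha][u](x)=\sum_{\mu,\nu}g^W_\mu(\alpha)\,g^U_\nu(u)\,T_{z^W_\mu,z^U_\nu,x}\big(v^W_\mu(\alpha),v^U_\nu(u)\big)+O(\varepsilon).\tag{4.7}$$
Regard each $T$ as a polynomial in the cell values of its arguments. It is bounded by $\beta_V+2L_G$ on the unit cube, and each monomial involves at most $K_W+K_U$ variables. Setting the other variables to zero and using equivalence of norms shows that every coefficient is bounded by $C$.

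For each input there are at most $n^C$ monomials. Where $g_\nu\ne0$, the cell values of $v_\nu$ lie in $[-1,1]$. By (4.1), the product of $g_\nu$ with a monomial is a sum of at most $2^K$ terms $\pm\lambda_\nu\Psi$, each bounded in modulus by $|g_\nu|$. After reindexing,
$$G[\alpha][u](x)=\sum_{\mu,\nu}c_{\mu\nu}(x)\,F^W_\mu(\boldsymbol\alpha)\,F^U_\nu(\mathbf u)+O(\varepsilon),\qquad|c_{\mu\nu}(x)|\le C.\tag{4.8}$$
For $Y\in\{W,U\}$, the family $F^Y$ has the form described in (c), with $1\le\Gamma_Y\le e^{Cn_Y}$. It also satisfies
$$\sum_\nu|F^Y_\nu|\le n_Y^C\le\varepsilon^{-C}\quad\text{on }Y.\tag{4.9}$$

Let $x_1,\dots,x_N$ be the vertices of a uniform grid on $\Omega_V$ with spacing of order $\varepsilon$. Let $E_1,\dots,E_N$ be the associated multilinear nodal functions. They are hat products and form a partition of unity.

**Step 2: the easier input.** By symmetry, assume that $n_U\le n_W$. For $\alpha\in W$ and $\ell\le N$, consider the vector with entries
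$$c^{\alpha,\ell}_\nu=\sum_\mu c_{\mu\nu}(x_\ell)F^W_\mu(\boldsymbol\alpha).$$
By (4.9), its entries are bounded by $\varepsilon^{-C}$. In the $\ell^\infty$ norms, it is an $e^{Cn_W}$-Lipschitz function of $\boldsymbol\alpha$, and $\boldsymbol\alpha$ lies in a cube of dimension at most $\varepsilon^{-C}$. So the set of these vectors contains an $(\varepsilon/\Gamma_U)$-net $\mathcal C$ with $\log|\mathcal C|\le\varepsilon^{-C}$.

Apply Lemma 4.3 to $F^U$ and $\mathcal C$, with $\Xi=e^{Cn_U}\ge\varepsilon^{-1}$. Passing from the net to all the vectors costs at most $3\varepsilon$. Hence
$$G[\alpha][u](x_\ell)=\frac{\Gamma_U}H\sum_{k=1}^Hb_k(\mathbf u)\sum_\mu c_{\mu\nu_k}(x_\ell)F^W_\mu(\boldsymbol\alpha)+O(\varepsilon).$$

**Step 3: the harder input.** Apply Lemma 4.3 to $F^W$ and the $HN$ vectors $(c_{\mu\nu_k}(x_\ell))_\mu$, with $\Xi=e^{Cn_W}\ge\Gamma_U/\varepsilon$. Since $|b_k|\le 2$, we obtain networks $l_p$ with
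$$G[\alpha][u](x_\ell)=\sum_{p,k}c_{pk\ell}\,l_p(\boldsymbol\alpha)\,b_k(\mathbf u)+O(\varepsilon),\qquad c_{pk\ell}=\frac{\Gamma_W\Gamma_U}{PH}\,c_{\mu_p\nu_k}(x_\ell).\tag{4.10}$$

**Step 4: the output variable.** By O.1,
$$G[\alpha][u](x)=\sum_\ell G[\alpha][u](x_\ell)E_\ell(x)+O(\varepsilon).$$
Insert (4.10) into this formula. Lemma 4.3, applied to the single function $E_\ell$ with $\Xi=\varepsilon^{-C}$, gives a shallow network $\tau_\ell$ within $\varepsilon/N$ of $E_\ell$. The sums in (4.10) are bounded by $\beta_V+C\varepsilon$, so replacing every $E_\ell$ by $\tau_\ell$ costs $O(\varepsilon)$. The three size bounds follow from the three choices of $\Xi$.

**Step 5: the case $s_W,s_U\le1$.** Both triples are now in regime I, and the polynomials in (4.7) are the constants $G[z^W_\mu][z^U_\nu](x)$. The families $g^W$, $g^U$ and $E$ are partitions of unity with $P\le e^{Cn_W}$, $H\le e^{Cn_U}$ and $N$ members. Use Lemma 4.3 to approximate each member separately, to accuracy $\varepsilon/P$, $\varepsilon/H$ and $\varepsilon/N$ respectively. This changes the triple sum by at most $\beta_V((1+\varepsilon)^3-1)$, and the networks do not depend on $G$. ∎

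### 4.2 Proof of Theorem 3.3

We construct exponentially many inputs at which the values of a smooth map can be prescribed independently. For $r<\kappa$, the $L^r$ norm is not smooth enough to define bumps. We use ridge functions along random sign vectors instead, and cut them off in a larger $L^\kappa$ ball on which few of them are active at any point.

On $\mathbb R^m$, write $\langle y,z\rangle=m^{-1}\sum_iy_iz_i$ and $|y|_p=(m^{-1}\sum_i|y_i|^p)^{1/p}$, with the usual meaning for $p=\infty$.

**Lemma 4.4 (Sign vectors).** Let $n$ be a large integer, $t\ge1$ an integer, $m=tn$ and $M=\lceil e^{n/20}\rceil$. There are $z_1,\dots,z_M\in\{\pm1\}^m$ with $|\langle z_i,z_j\rangle|\le1/2$ for $i\ne j$, such that
$$\big\|(\langle z_j,y\rangle)_{j\in J}\big\|_{\ell^{p'}}\le8|y|_p\qquad\text{for }|J|\le t,\quad 1\le p\le2,\quad y\in\mathbb R^m.\tag{4.11}$$

*Proof.* Choose all signs independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most $M^2e^{-m/8}$.

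Let $Z_J$ be the matrix with rows $z_j$, $j\in J$. Its spectral norm is at most twice the maximum of $a^\top Z_Jb$ over $1/4$-nets of the two Euclidean unit spheres. Each net can be taken to have at most $9^m$ points. For each pair, $\mathbb P(a^\top Z_Jb>4\sqrt m)\le e^{-8m}$. There are at most $M^t\le e^m$ nonempty sets $J$ with $|J|\le t$. So all these spectral norms are at most $8\sqrt m$, except with probability at most $(81e^{-7})^m$.

Both failure probabilities tend to zero as $n\to\infty$, uniformly in $t$. This proves (4.11) for $p=2$. For $p=1$ it holds with constant 1, and the Riesz–Thorin theorem gives the remaining values of $p$. ∎

**Proposition 4.5 (Smooth interpolation).** Let $n$ be large, $M=\lceil e^{n/20}\rceil$ and $\delta=n^{-\vartheta}$. There are $u_1,\dots,u_M\in U$, spanning a space of dimension at most $n^C$, and a map $\Phi:X\to\mathbb R^M$ such that $\Phi(u_j)$ is the $j$-th unit vector $e_j$. Moreover, for each $u\in X$ there are $\mathbb R^M$-valued homogeneous polynomials $\pi_i$ of degrees $i=0,\dots,K$ with
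$$\|\pi_i(v)\|_{\ell^1}\le C\Big(\frac{\|v\|_r}\delta\Big)^i,\qquad\Big\|\Phi(u+v)-\sum_{i=0}^K\pi_i(v)\Big\|_{\ell^1}\le C\Big(\frac{\|v\|_r}\delta\Big)^s.\tag{4.12}$$
In particular, $\|\Phi\|_{\ell^1}\le C$.

*Proof.* **Step 1: reduction to $\mathbb R^m$.** Let $t_0=\lceil32^{\kappa'}\rceil$ if $s>1$, and $t_0=1$ otherwise. Take $t=t_0$ in regimes I and II. In regime III take $t=\lceil n^{r'/\kappa'-1}\rceil$, which exceeds $t_0$ for large $n$. Let $m=tn$, and take the vectors $z_j$ of Lemma 4.4.

Divide $\Omega_U$ into $\lceil m^{1/d}\rceil^d$ congruent cubes and select $m$ of them, $Q_1,\dots,Q_m$. Let $\phi_i=L_U\operatorname{dist}(\cdot,\mathbb R^d\setminus Q_i)$, and let $h\asymp m^{-1/d}$ be its mean over $Q_i$. For large $n$, the functions $u_j=\sum_iz_{j,i}\phi_i$ belong to $U$.

Let $(\Pi v)_i$ be the mean of $v/h$ over $Q_i$. Then $\Pi u_j=z_j$, and Jensen's inequality gives $|\Pi v|_r\le Cm^{1/d}\|v\|_r$. Define the norm
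$$|y|_*=\max\big\{|y|_r,\ t^{-1/\kappa'}|y|_\kappa\big\}.$$
In regime I it equals $|y|_r$. In the other regimes, the inequality $|y|_\kappa\le m^{1/r-1/\kappa}|y|_r$ gives
$$|y|_*\le\max\{1,\ n^{1/\kappa'}m^{-1/r'}\}\,|y|_r.$$
The factor is at most $n^{1/r-1/\kappa}$ in regime II. In regime III it equals 1, and $m\asymp n^{r'/\kappa'}$. Comparing with (3.1), we get in every regime
$$|\Pi v|_*\le C\|v\|_r/\delta.$$

It now suffices to construct $F:(\mathbb R^m,|\cdot|_*)\to(\mathbb R^M,\ell^1)$ with three properties:

- $F(z_j)=e_j$ for all $j$;
- the derivatives of $F$ of orders $0,\dots,K$ are bounded by $C$;
- $D^KF$ is Hölder with exponent $s-K$ and constant $C$.

Taylor's formula then gives (4.12) for $\Phi=F\circ\Pi$. Below we use that a bounded Lipschitz map is Hölder with every exponent in $(0,1]$.

**Step 2: the case $s\le1$.** Put $F_j(y)=(1-4|y-z_j|_1)_+$. For $i\ne j$ we have $|z_i-z_j|_1=1-\langle z_i,z_j\rangle\ge1/2$, so at most one coordinate of $F$ is nonzero at each point. Hence $F$ is bounded by 1 and is 8-Lipschitz, as required.

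**Step 3: ridge functions for $s>1$.** Let $\varrho=t^{1/\kappa'}/32\ge1$ and $\mathcal B=\{y:|y|_\kappa\le2\varrho\}$. Define
$$J(y)=\{j:\langle z_j,y\rangle>1/2\}.$$
If $J(y)$ contains $t$ indices, then (4.11) with $p=\kappa$ gives $|y|_\kappa>t^{1/\kappa'}/16=2\varrho$. Thus $|J(y)|<t$ for all $y\in\mathcal B$.

Put $q=\lceil s\rceil+d$. For $y\in\mathcal B$ and every $w\in\mathbb R^m$,
$$\Big(\sum_{j\in J(y)}|\langle z_j,w\rangle|^q\Big)^{1/q}\le C|w|_r.\tag{4.13}$$
In regimes I and II, this holds because $t$ is constant and $|\langle z_j,w\rangle|\le|w|_1$. In regime III, it follows from (4.11) with $p=r$, since $q>d>r'$.

Let $\varphi_j(y)=(2\langle z_j,y\rangle-1)_+^q$, $\varphi=(\varphi_j)_j$ and $\Sigma=\sum_j\varphi_j$. For $y\in\mathcal B$ and $0\le i\le\lceil s\rceil$, Hölder's inequality and (4.13) give
$$\|D^i\varphi(y)[w_1,\dots,w_i]\|_{\ell^1}\le C\sum_{j\in J(y)}\varphi_j(y)^{1-i/q}\prod_{k=1}^i|\langle z_j,w_k\rangle|\le C\,\Sigma(y)^{1-i/q}\prod_{k=1}^i|w_k|_*.$$
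The same bound holds for $D^i\Sigma$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. The map $\chi(\Sigma)\varphi$ vanishes where $\Sigma>2$. By the chain and product rules, its derivatives up to order $\lceil s\rceil$ are therefore bounded by $C$ on $\mathcal B$.

**Step 4: the cutoff.** Define
$$\omega(y)=\chi\big(|y/\varrho|_\kappa^\kappa\big),\qquad F=\omega\,\chi(\Sigma)\,\varphi.$$
Since $\varphi(z_j)=e_j$ and $\varrho\ge1$, we have $F(z_j)=e_j$. Since $\kappa>1$, the cutoff $\omega$ vanishes outside $\mathcal B$ and near its boundary. Note also that $|y/\varrho|_\kappa\le32|y|_*$.

If $s\ge2$, then $|y/\varrho|_\kappa^\kappa$ is the square of a Hilbert norm. The derivatives of $\omega$ up to order $\lceil s\rceil$ are then bounded by $C$. So are those of $F$, on all of $\mathbb R^m$, and the required properties follow.

If $1<s<2$, then $\kappa=s$ and $K=1$. The derivative of $|y|_s^s$ is $w\mapsto s\langle\operatorname{sgn}(y)|y|^{s-1},w\rangle$, with the power taken coordinatewise. Hölder's inequality and the scalar bound
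$$\big|\operatorname{sgn}(a)|a|^{s-1}-\operatorname{sgn}(b)|b|^{s-1}\big|\le2|a-b|^{s-1}$$
show that this derivative is $(s-1)$-Hölder for $|\cdot|_s$, with constant $2s$. Hence $D\omega$ and $DF$ are bounded and $(s-1)$-Hölder for $|\cdot|_*$ on the convex set $\mathcal B$, with constant $C$.

If one point lies in $\mathcal B$ and another lies outside, replace the second by the point where the segment between them leaves $\mathcal B$. Since $DF$ vanishes at both, the Hölder bound extends to $\mathbb R^m$. ∎

*Proof of Theorem 3.3.* **Step 1: test maps.** Let $c_1>0$ be a small constant. For $Y\in\{W,U\}$, apply Proposition 4.5 with $n_Y=\lfloor(c_1/\varepsilon)^{1/\theta_Y}\rfloor$, so that $\delta_Y^{s_Y}\ge\varepsilon/c_1$. Call the resulting inputs $\alpha_i$ for $i\le M_W$ and $u_j$ for $j\le M_U$. For a matrix $S$ with entries in $[-1,1]$, put
$$G_S[\alpha][u](x)=2\varepsilon\,\Phi_W(\alpha)^\top S\,\Phi_U(u).$$
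Then $G_S[\alpha_i][u_j]=2\varepsilon S_{ij}$. The outputs are constant in $x$ and bounded by $C\varepsilon$, so O.1 holds for small $\varepsilon$.

To check O.2 at $(\alpha,u)$, set
$$\lambda=\Big(\frac{\|a\|_{r_W}}{\delta_W}\Big)^{s_W}+\Big(\frac{\|v\|_{r_U}}{\delta_U}\Big)^{s_U},\qquad T(a,v)=2\varepsilon\sum_{i/s_W+j/s_U<1}\pi^W_i(a)^\top S\,\pi^U_j(v).$$
By (4.12), $|\pi_i^W(a)^\top S\pi_j^U(v)|\le C\lambda^{i/s_W+j/s_U}$.

If $\lambda\ge1$, then both $G_S$ and $T$ are bounded by $C\varepsilon\lambda$. If $\lambda\le1$, replacing both maps $\Phi$ by their Taylor polynomials costs $C\varepsilon\lambda$, and each term omitted from $T$ is at most $C\varepsilon\lambda$. In both cases,
$$\big|G_S[\alpha+a][u+v](x)-T(a,v)\big|\le C\varepsilon\lambda\le Cc_1\big(\|a\|_{r_W}^{s_W}+\|v\|_{r_U}^{s_U}\big).$$
The constant $C$ does not depend on $c_1$. Choosing $c_1\le L_G/C$ gives $G_S\in\mathcal H$.

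**Step 2: subnetwork size.** Suppose that every $G_S$ has an approximation as in part 1 with at most $D$ neurons. Fix $\alpha_1$ and a point $x$. The first row of $S$ can be any sign vector, so these networks shatter $u_1,\dots,u_{M_U}$.

The $u_j$ lie in a space of dimension $m\le n_U^C$. On that space, the linear functionals can be absorbed into the weights. Each network is then an instance of one architecture, with $D$ ordered hidden units and an output unit, each connected to all inputs and all earlier units. This architecture has at most $(D+1)(D+m+1)$ parameters. Theorem 2.2 gives
$$e^{n_U/20}\le C(D+m+1)^3.$$
Thus $D\ge\exp(c\varepsilon^{-1/\theta_U})$, and some $G_S$ requires this many neurons. The argument for $W$ is the same.

**Step 3: number of terms.** Let $M$ be the largest power of two not exceeding $\min\{M_W,M_U\}$. Let $S$ contain an $M\times M$ Hadamard matrix as a block. Evaluate an approximation with $R$ terms at the corresponding pairs $(\alpha_i,u_j)$ and at a fixed $x$, and divide by $2\varepsilon$. We obtain a matrix of rank at most $R$ whose entries are within $1/2$ of those of the block.

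All singular values of the Hadamard matrix equal $\sqrt M$. The Eckart–Young theorem for the Frobenius norm gives $M(M-R)\le M^2/4$. Hence
$$R\ge\tfrac34M\ge\exp\big(c\,\varepsilon^{-1/\max\{\theta_W,\theta_U\}}\big).\qquad∎$$

### 4.3 Proof of Corollary 3.4

Expand the subnetworks of Theorem 3.2 into their neurons. The result is a linear combination of products of three neurons, which is a MONet. It has at most $\exp(C\max\{n_W(\varepsilon),n_U(\varepsilon)\})$ parameters, including all coefficients.

To obtain an MNO, suppose by symmetry that $n_U(\varepsilon)\le n_W(\varepsilon)$. For each $(k,\ell)$, merge $\sum_pc_{pk\ell}l_p$ into one shallow network. The resulting MNO satisfies a size bound of the same form, and it has $HN\le\exp(Cn_U(\varepsilon))$ terms. Solving the size bound for $\varepsilon$ gives the upper bounds on $\mathcal E$, including the critical case.

For the lower bounds, delete all neurons that have no nonzero outgoing weight or that occur only in vanishing terms. For fixed $(\alpha,x)$, either architecture is then a ReLU network in $\mathbf u$ with at most $N_\#$ neurons. The same holds in $\boldsymbol\alpha$ for fixed $(u,x)$. Part 1 of Theorem 3.3 gives the lower bound on $\mathcal E$, and part 2 gives the one on $R$.

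Finally, $s=1$ always belongs to regime I, where $\theta=1/d$. Together with Remark 3.1, this gives the statement for the class of [1]. ∎

## 5 Conclusion

We have determined the optimal exponent for the uniform approximation of multiple operator maps, for every order of smoothness and every Lebesgue norm on the inputs. Shallow subnetworks attain it, and ReLU subnetworks of arbitrary depth cannot improve it. For Lipschitz maps, this sharpens the rates of [1, 2] to the optimal one under the same hypotheses.

Three questions remain open.

- On the critical line $r=d/(d-1)<\min\{s,2\}$, our bounds differ by a power of $\log\log N_\#$.
- We have not identified the leading constant in $\log N_\#$, which could distinguish shallow from deep subnetworks.
- In regimes II and III, the construction evaluates $G$ at spikes outside a fixed $L^\infty$ ball. If smoothness of order $s>1$ is assumed only on such a ball, our lower bound still applies, but we do not know whether it is attained.
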